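\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}

\title{Diffusion estimation from velocities that record the past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-cell sequencing destroys the cells it measures, so their dynamics must be learned from populations.
Adding a velocity for each cell is known to give a consistent estimator of the mean diffusion matrix, provided the velocities are unbiased for the drift and the time points are close together.
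A destroyed cell, however, can only report on its past.
We show that every measurement of a cell's past trajectory that is calibrated to the mean velocity of the population estimates the backward drift. The known estimator then converges to \emph{minus} the mean diffusion matrix.
The same effect makes diffusion easier to identify.
With backward velocities, any two different snapshots of an autonomous system determine its drift and a state-dependent isotropic diffusivity, although the sampling times, initial population and growth rate are unknown.
We also give sharp conditions for a full diffusion matrix, and an estimator that is consistent at a fixed time gap.
\end{abstract}

\section{Introduction}

How early a cell commits to a fate depends on how much randomness there is in its dynamics.
In a stochastic differential equation (SDE) model this randomness is the diffusion matrix $D$, which most trajectory inference methods take as an input.
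Forrow~\cite{Forrow} showed how to estimate it from two population snapshots with velocities: move the earlier cells along the drift, and attribute to diffusion the covariance that is still missing at the later time.

That work models the velocity of a cell sequenced at time $t$ as a noisy observation of its displacement over $[t,t+h]$.
But the cell no longer exists after time $t$.
Metabolic labeling~\cite{Battich,Qiu} counts transcripts made in a window before the cell is lysed, and RNA velocity~\cite{LaManno} also relies on molecules that have already been made.
For a differentiable trajectory this distinction disappears as $h\to0$. For a diffusion it does not.

This paper asks what snapshots with velocities reveal about $D$ when the velocities record the past.
The answer has two parts.
The covariance estimator changes sign, and no other calibrated function of the past trajectory avoids this.
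On the other hand, the bias in the velocities is proportional to $D$ and can be isolated by comparing two snapshots.
Doing so requires neither closely spaced time points nor knowledge of how the cells proliferate.

\subsection{Background}

The state $X_t\in\R^d$ of a cell follows
\begin{equation}
\dd X_t=v(X_t,t)\dd t+\sigma(X_t,t)\dd B_t,\qquad D=\tfrac12\sigma\sigma^\top, \label{e:sde}
\end{equation}
with generator $\Lc f=v\cdot\nabla f+\tr(D\nabla^2f)$.
Cells may divide and die at a net rate $g(x,t)$, so the population density solves
\begin{equation}
\partial_t\rho=\Lc^*\rho+g\rho=\dv\dv(D\rho)-\dv(v\rho)+g\rho \label{e:fp}
\end{equation}
from an initial measure $\mu$.
A cell sampled at time $t>0$ has density $p_t=\rho_t/\int\rho_t$.
Its history, traced through its ancestors, has the law of Eq.~\eqref{e:sde} reweighted by $Z_t=\exp\int_0^tg(X_s,s)\dd s$.
We call the model \emph{autonomous} if $v$, $D$ and $g$ do not depend on time.

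Forrow takes $g=0$ and, given a regression estimate $\hat v$ of the drift, defines
\begin{equation}
\widehat D=\frac1{2\delta t}\Big(\widehat{\cov}(X_{t+\delta t})-\widehat{\cov}\big(X_t+\delta t\,\hat v(X_t)\big)\Big). \label{e:forrow}
\end{equation}
With $n$ cells per snapshot, he proves that $\widehat D$ estimates $\E D(X_t,t)$ with error $O(\|\hat v-v\|_\infty+\delta t)+O_p(1/(\delta t\sqrt n))$.
For exact velocities the best choice of $\delta t$ makes this $n^{-1/4}$.
He asks whether consistency is possible at a fixed $\delta t$, and conjectures that the whole function $D(x,t)$ is identifiable.

Other identifiability results use the marginals alone, starting from the obstructions described by Weinreb et al.~\cite{Weinreb}.
Guan et al.\ treat linear drift with constant $D$~\cite{GuanLinear}, and gradient drift with constant scalar $D$~\cite{GuanGradient}.
In the gradient case, the marginals on a time interval identify the model exactly when they are not stationary, and there is a version with three snapshots.
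Yu and Li~\cite{YuLi} identify a general autonomous pair $(v,D)$ from the marginals on a whole interval, for a comeager set of initial densities and without growth.
Nguyen and Malysheva~\cite{Nguyen} take $D$ as known and use the rank of the score differences $\nabla\log(p_t/p_s)$ to study recovery of the drift.

That backward increments do not estimate $v$ is classical.
Their conditional mean tends to Nelson's backward drift~\cite{Nelson,HP},
\begin{equation}
b_t=v-\frac{2\dv(Dp_t)}{p_t}=v-2\dv D-2D\nabla\log p_t. \label{e:b}
\end{equation}
The same field governs ancestral lineages in growing populations~\cite{Hallatschek,Calvez}.
A density-gradient term of this kind is known in oceanography as array bias~\cite{Davis}, and Ronceray~\cite{Ronceray} examines the spurious drifts produced at equilibrium by conditioning on the start, middle or end of an increment.
We claim no novelty for Eq.~\eqref{e:b}.
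Our contributions are to show that it applies to every calibrated measurement of the past, and to solve the resulting inverse problem.

\subsection{Paper outline}

Section~\ref{s:theory} opens with an example (\S\ref{s:motivation}) and the general change of sign (\S\ref{s:sign}).
We then identify an isotropic diffusivity from two snapshots (\S\ref{s:two}), treat full matrices (\S\ref{s:matrix}), and construct an estimator (\S\ref{s:estimator}).
Section~\ref{s:examples} works out three examples in closed form, and Section~\ref{s:conclusion} discusses limitations.
All proofs are in the supplement (Section~\ref{s:supplement}).

In the theorems, the coefficients are smooth and bounded and $D$ is uniformly positive definite (Assumption~\ref{a:regular}).
For a matrix field $M$ we write $(\dv M)_i=\sum_j\partial_jM_{ij}$ and $\sym M=(M+M^\top)/2$.
In the plane, $x^\perp=(-x_2,x_1)$.

\section{Theory}\label{s:theory}

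\subsection{Relevance of timing for diffusion estimation}\label{s:motivation}

Let $X_t=ct+\sqrt{2D}\,B_t$ in one dimension.
Given $X_t=x$, the past is a Brownian bridge from $0$ to $x$, whose law does not involve $c$.
Hence no function of the past can have conditional mean equal to the drift $c$ for every $c$.

The increment $(X_t-X_{t-h})/h$, for instance, has conditional mean $x/t$ for every window $h\le t$.
Its population average is $c$, so the velocities look correct when checked against the motion of the mean.
Yet with $\hat v(x)=x/t$ and infinitely many cells,
\[
\widehat D=\frac{2D(t+\delta t)-2Dt(1+\delta t/t)^2}{2\delta t}=-D\Big(1+\frac{\delta t}{t}\Big).
\]

One could try attaching each increment to its starting point instead.
That point is known only up to the technical noise in the increment.
Gaussian noise of covariance $\Sigma$ then adds $h^{-1}\Sigma\nabla\log q$ to the regression, where $q$ is the density of the reconstructed starting points.
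This brings back the confusion between technical noise and diffusion that Eq.~\eqref{e:forrow} was designed to remove.

\subsection{Inaccessibility of the forward drift}\label{s:sign}

Take $g=0$ and fix $t$ and $D$.
By an \emph{assay} we mean a family of integrable random vectors
\[
W_h=\mathcal W_h\big((X_s)_{s\le t},\epsilon\big),\qquad h\downarrow0,
\]
where the technical noise $\epsilon$ is independent of the path.
The maps $\mathcal W_h$ may be nonlinear and may use the entire history.
They and the law of $\epsilon$ may even depend on $D$, but not on $v$ or $\mu$.

The assay is \emph{calibrated} if $\E W_h\to\frac{\mathrm d}{\mathrm dt}\E X_t$ for every $v$ and $\mu$ allowed by Assumption~\ref{a:regular}, including time-dependent drifts.
Agreement with the motion of the mean is also how~\cite{Forrow} sets the velocity timescale.
Backward increments with centered noise are calibrated.

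\begin{theorem}\label{t:sign}
Let $g=0$.
\begin{enumerate}
\item[(a)] Every calibrated assay measures the backward drift: for all $\varphi\in C_c^\infty(\R^d)$,
\[
\E[\varphi(X_t)W_h]\to\E[\varphi(X_t)b_t(X_t)].
\]
\item[(b)] Fix $\theta\in[0,1]$ and put $w=(1-\theta)v+\theta b_t$. Suppose $\hat v$ is independent of the samples, $\|\hat v-w\|_{L^2(p_t)}\le\eta\le1$, and $\delta t\le1$. Then
\[
\widehat D=(1-2\theta)\,\E D(X_t,t)+O_p\Big(\eta+\delta t+\frac1{\delta t\sqrt n}\Big).
\]
\end{enumerate}
\end{theorem}

If the regression functions of a calibrated assay converge in $L^2(p_t)$, as they do for increments (Lemma~\ref{l:increment}), part (a) forces $\theta=1$.
A consistent regression therefore gives $\widehat D\to-\E D$.
This does not contradict the theorem of~\cite{Forrow}, which is the case $\theta=0$.
It shows that regressing such measurements on the state cannot supply the estimate of $v$ which that theorem assumes.
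The value $\theta=1/2$, for which $\widehat D\to0$, arises in a model of splicing (\S\ref{s:splicing}).

\subsection{Identifiability from two snapshots}\label{s:two}

From now on, a \emph{snapshot} at time $t_i>0$ is the pair $(p_i,b_i)=(p_{t_i},b_{t_i})$.
We use only the conditional mean of the velocities, since their spread contains unknown technical noise.
Snapshots \emph{determine} $(v,D)$ within a class of models if all models in the class that produce them share $(v,D)$, whatever their initial measures and starting times.

The growth rate enters Eq.~\eqref{e:b} only through the observed density.
If two snapshots share $v$ and $D$, subtracting their velocity fields also removes $v$ and $\dv D$:
\begin{equation}
b_1-b_0=-2D\,\nabla\ell,\qquad \ell=\log(p_1/p_0). \label{e:contrast}
\end{equation}
This identity is exact at every time gap.
It is uninformative where $\nabla\ell=0$, and one might expect whole regions of state space to equilibrate and become invisible.
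Unique continuation rules this out.

\begin{theorem}\label{t:two}
Consider autonomous models with $D(x)=a(x)I$, observed at two unknown times $0<t_0<t_1$.
\begin{enumerate}
\item[(a)] With $g$ unknown, the two snapshots determine $(v,a)$ if and only if $p_0\ne p_1$. In that case $\nabla\ell\ne0$ almost everywhere, and
\begin{equation}
a=\frac{(b_0-b_1)\cdot\nabla\ell}{2|\nabla\ell|^2},\qquad v=b_0+\frac{2\nabla(ap_0)}{p_0}. \label{e:formula}
\end{equation}
\item[(b)] Among models with $g=0$, the two snapshots always determine $(v,a)$.
\item[(c)] Suppose $p_0\ne p_1$, and fix a closed ball $\mathcal B$ and $\Lambda>0$. There are $C,\kappa>0$ such that every $\Lambda$-Lipschitz function $\tilde a$ with $\sup_{\mathcal B}|b_1-b_0+2\tilde a\nabla\ell|\le\eta\le1$ satisfies $\sup_{\mathcal B}|\tilde a-a|\le C\eta^\kappa$.
\end{enumerate}
\end{theorem}

The drift need not be a gradient, and there is no genericity assumption on the coefficients, the initial population or the times.

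\subsection{Identifiability of the full matrix}\label{s:matrix}

Each additional snapshot reveals the action of $D(x)$ on one more vector.
If the growth rate may change over time, this is all the information there is.

\begin{theorem}\label{t:matrix}
Consider models with time-independent $v$ and $D$ and an unknown growth rate $g(x,t)$. Let $0<t_0<\dots<t_m$ and $\ell_i=\log(p_i/p_0)$.
\begin{enumerate}
\item[(a)] The snapshots determine $(v,D)$ if and only if $\nabla\ell_1(x),\dots,\nabla\ell_m(x)$ span $\R^d$ for a dense set of $x$. In particular, $d$ snapshots never suffice.
\item[(b)] Fix any coefficients, any $\mu$ and any $d+1$ times. For almost all $y_0,\dots,y_d\in\R^d$ and $c_0,\dots,c_d>0$, the $d+1$ snapshots of the population started from $\mu+\sum_jc_j\delta_{y_j}$ determine $(v,D)$.
\item[(c)] Allow $v$ and $D$ to depend on time as well, and fix $t>0$ and $\mu_0,\dots,\mu_d$. For almost all $(y_j,c_j)$ as above, snapshots at the single time $t$ of $d+1$ labeled subpopulations started from $\mu_j+c_j\delta_{y_j}$ determine $v(\cdot,t)$ and $D(\cdot,t)$.
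\end{enumerate}
\end{theorem}

Forward velocities are much weaker in the setting of parts (a) and (b).
Knowing $v$ and any number of marginals does not determine $D$ at even one point, because $g$ can absorb a local change in $D$ (Lemma~\ref{l:gauge} with $u=0$).

A difference remains in the setting of~\cite{Forrow}, where there is no growth and time points can be arbitrarily close.
In the plane we can then dispense with genericity.

\begin{theorem}\label{t:plane}
Consider autonomous models with $d=2$ and $g=0$. The snapshots $(p_t,b_t)$ for $t$ in an open interval determine the drift and the full matrix $D(x)$ if and only if $p_t$ is not constant on that interval.
\end{theorem}

With $v$ in place of $b_t$ this statement is false (\S\ref{s:shear}).
So for nonstationary autonomous systems in the plane, Forrow's conjecture can fail for forward velocities and always holds for backward ones.

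\subsection{Estimation at a fixed time gap}\label{s:estimator}

Eq.~\eqref{e:contrast} can be fitted without first estimating the drift or the densities.
Let $v$ and $D$ be time-independent, with $g$ arbitrary.
Suppose $D=\sum_{k=1}^N\vartheta_kD_k$, where the $D_k$ are known symmetric matrix fields, bounded along with their derivatives.
An arbitrary constant matrix is a special case.

We observe independent samples of $n$ iid state--velocity pairs $(X_i,V_i)$ at $t_0$ and $(Y_j,W_j)$ at $t_1$, and compare cells from the two times that have nearly the same state.
Let $K$ be an even Schwartz function whose Fourier transform equals $1$ near the origin.
Set $K_r(u)=r^{-d}K(u/r)$ with $r=n^{-1/(d+2)}$, let $\gamma$ be the standard Gaussian density, and write $m_{ij}=(X_i+Y_j)/2$. Define
\begin{align}
\widehat A(z)&=\frac1{n^2}\sum_{i,j}\gamma(z-m_{ij})\,K_r(Y_j-X_i)\,(W_j-V_i),\\
\widehat G_k(z)&=\frac4{n^2}\sum_{i,j}\gamma(z-m_{ij})\,D_k(m_{ij})\nabla K_r(Y_j-X_i).
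\end{align}
Our estimator is $\widetilde D=\sum_k\tilde\vartheta_kD_k$, where $\tilde\vartheta$ minimizes $\|\widehat A-\sum_k\tilde\vartheta_k\widehat G_k\|_{L^2(\R^d)}$.
The use of density weights and a higher-order kernel follows Powell, Stock and Stoker~\cite{PSS}.

\begin{theorem}\label{t:rate}
Suppose the vector fields $D_k\nabla\ell$ are linearly independent.
Suppose the velocities at time $t_i$, $i=0,1$, have second moment at most $S^2$, where $S\ge1$, and a regression function within $\eta$ of $(1-\theta)v+\theta b_i$ in $L^1(p_i)$.
Both $S$ and $\eta$ may depend on $n$. Then, for fixed $t_0<t_1$,
\[
\sup_x\|\widetilde D(x)-\theta D(x)\|=O_p\Big(\eta+\frac S{\sqrt n}\Big).
\]
\end{theorem}

For constant matrices, the independence condition says that there is no fixed direction along which $p_1/p_0$ is everywhere constant.
For linearly independent isotropic $D_k$ in an autonomous model, it says only that $p_0\ne p_1$.

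Velocities that are unbiased for $b_i$ and have bounded variance give the rate $n^{-1/2}$, where the corresponding bound for $\widehat D$ with forward velocities is $n^{-1/4}$.
Increments over a window $h$ with technical noise of fixed variance have $\theta=1$, $\eta=O(h)$ and $S=O(1/h)$.
For them, $\widetilde D$ is consistent when $h\to0$ and $h\sqrt n\to\infty$, with the gap between snapshots held fixed.

The two estimators can also be combined when $\theta$ is unknown.
If $D$ is constant and $g=0$, compute $\widehat D$ from a close pair of time points and $\widetilde D$ from a separated pair.
As the error terms in Theorems~\ref{t:sign} and~\ref{t:rate} vanish,
\begin{equation}
\widehat D+2\widetilde D\to(1-2\theta)D+2\theta D=D. \label{e:combined}
\end{equation}

\section{Examples}\label{s:examples}

The first two examples have linear drift, which is unbounded, so we compute them directly.

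\subsection{A finite window with linear drift}

Let $d=1$, $g=0$, $v(x)=-\lambda x$, and let $D$ be constant.
Then $X_t$ is $e^{-\lambda h}X_{t-h}$ plus an independent Gaussian of variance $D(1-e^{-2\lambda h})/\lambda$.
Tweedie's formula gives, for any initial law,
\[
\E\Big[\frac{X_t-X_{t-h}}h\,\Big|\,X_t=x\Big]=-\frac{e^{\lambda h}-1}{h}\,x-2D\,\frac{\sinh\lambda h}{\lambda h}\,\partial_x\log p_t(x).
\]
Eq.~\eqref{e:contrast} therefore returns $D\sinh(\lambda h)/(\lambda h)$.
This is within $5\%$ of $D$ even when the window is half the relaxation time.
At stationarity the regression function is $(1-e^{-\lambda h})x/h$, which points away from the stable state.
The limit of $\widehat D$ is then $-D(1-e^{-\lambda h})/(\lambda h)$, negative for every window.

\subsection{Velocities from splicing}\label{s:splicing}

Let unspliced and spliced RNA follow the kinetics of~\cite{LaManno}, with noise added to transcription:
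\[
\dd U_t=(\alpha-\beta U_t)\dd t+\sqrt{2D}\dd B_t,\qquad \dd X_t=(\beta U_t-\lambda X_t)\dd t.
\]
Take $U$ stationary and independent of $X_0$.
Since $\cov(U_s,U_t)=(D/\beta)e^{-\beta|t-s|}$, Gaussian integration by parts gives
\[
\E[\beta U_t-\lambda X_t\mid X_t=x]=\alpha-\lambda x-\frac{\beta D}{\beta+\lambda}\big(1-e^{-(\beta+\lambda)t}\big)\,\partial_x\log p_t(x).
\]
As $\beta\to\infty$, $X$ approaches the SDE with drift $\alpha-\lambda x$ and diffusivity $D$, while the coefficient of the score approaches $-D$.
Thus RNA velocity has $\theta=1/2$ in this model.
It escapes Theorem~\ref{t:sign}(a) because it resolves a timescale on which $X$ is differentiable and the SDE does not apply.
The covariance estimator misses the transcriptional noise entirely, whereas the difference of two velocity fields retains it.

\subsection{Diffusion that forward velocities cannot see}\label{s:shear}

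Let $d=2$, $v=0$, $g=0$, $\mu=\mathcal N(0,I)$ and $D=I+E$, where
\[
E(x)=\chi(|x|)\big(x(x^\perp)^\top+x^\perp x^\top\big)
\]
for a small $\chi\in C_c^\infty(0,\infty)$.
If $p$ is radial and $\phi=\chi p$, then $\dv(Ep)=(|x|\phi'+4\phi)x^\perp$, which has zero divergence.
Hence $p_t=\mathcal N(0,(1+2t)I)$ for every $\chi$.
All these models share their drift and their entire nonstationary time series.
Their backward velocities differ, because $\nabla\ell$ is a nonzero multiple of $x$ and $Ex=\chi|x|^2x^\perp$.

\section{Conclusion}\label{s:conclusion}

A velocity field measured from the past depends on the population as well as on the dynamics.
Treating it as the drift reverses the sign of the covariance estimator.
Comparing it across snapshots gives the diffusivity as a function of state, at any time gap and with unknown growth.
For backward velocities, this settles the question of consistency at a fixed gap raised in~\cite{Forrow}, under the independence condition of Theorem~\ref{t:rate}.

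Three limitations remain.
First, the labeling window must still be short, and states are assumed to be measured exactly.
Second, the compared populations must overlap and share $v$ and $D$. Poor overlap or high dimension can make the constants in Theorems~\ref{t:two}(c) and~\ref{t:rate} large.
Third, we have not analyzed experimental data.
Real pipelines combine recorded increments with fitted kinetic rates, so their effective $\theta$ is an empirical question.
Where a single $\theta$ describes a pipeline, the two limits in Eq.~\eqref{e:combined} would measure it.

\section{Supplement}\label{s:supplement}

Section~\ref{s:assumptions} states the regularity assumption and the published results we use.
Section~\ref{s:proofs} proves the theorems from four lemmas, which are proved in Section~\ref{s:lemmas}.

\subsection{Assumptions and standard results}\label{s:assumptions}

Write $C_b^\infty$ for smooth functions that are bounded along with every derivative.

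\begin{assumption}\label{a:regular}
The coefficients $v$, $D$ and $g$ are in $C_b^\infty(\R^d\times\R)$, and $D\succeq cI$ for some $c>0$.
Initial measures are positive and finite, with finite moments of all orders.
\end{assumption}

Coefficients constructed on a compact time interval are extended to all times with the same properties.
We use four facts about parabolic equations with such coefficients.

\begin{enumerate}
\item[(F1)] \emph{Fundamental solution}~\cite[Chapters 1, 2 and 9]{Friedman}.
Eq.~\eqref{e:fp} has a smooth positive fundamental solution $P(y,s;x,t)$, $s<t$.
It and its derivatives have Gaussian decay in $|x-y|$, uniformly for $t-s$ in compact subsets of $(0,\infty)$.
Thus $\rho_t$ is positive and is a smooth function of $t>0$ with values in the Schwartz space.
Put $P_{s,t}f(y)=\int P(y,s;x,t)f(x)\dd x$.
For $f\in C_b^\infty$, both $P_{s,t}f$ and $P_{s,t}^*f$ are $C_b^\infty$ in all variables for bounded $t-s\ge0$.
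The function $F_s=P_{s,t}f$ solves $\partial_sF+(\Lc+g)F=0$, and $F_s(y)=\E[f(X_t)Z_t/Z_s\mid X_s=y]$ by the Feynman--Kac formula.
\item[(F2)] \emph{Strong unique continuation}~\cite{AV}.
Let $u$ solve a linear, uniformly parabolic equation of second order with smooth coefficients on $\R^d\times I$, where $I$ is an open interval.
If $u(\cdot,t)$ vanishes to infinite order at one point, then $u(\cdot,t)\equiv0$.
\item[(F3)] \emph{Backward uniqueness}~\cite{LM}. The operator $P_{s,t}$ is injective on $L^2(\R^d)$.
\item[(F4)] \emph{Harnack inequality}~\cite{AS}.
For each $s>0$ there is $c>0$ such that $P(y,0;x,1+s)\ge c\,P(y,0;x,1)$ for all $x,y$.
\end{enumerate}

We also use two elementary observations.
First, a smooth function that vanishes on a set of positive measure has a zero of infinite order.
Indeed, at a density point of that set, a nonzero leading Taylor term would keep the function nonzero on a truncated open cone.

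Second, let $M(x)=\sup_{|y-x|\le1}(p_t(y)+\|\nabla^2p_t(y)\|)$.
Positivity and Taylor's theorem give $0\le p_t-s|\nabla p_t|+s^2M/2$ for $0\le s\le1$.
Taking $s=\sqrt{p_t/M}$ yields Glaeser's inequality $|\nabla p_t|^2/p_t\le9M/4$. Hence, for every $q$,
\begin{equation}
|b_t(x)|^2p_t(x)\le C_q(1+|x|)^{-q},\quad\text{locally uniformly in }t>0. \label{e:glaeser}
\end{equation}

\subsection{Proofs of the theorems}\label{s:proofs}

\subsubsection{Proof of Theorem~\ref{t:sign}}

(a) We apply calibration to a Doob transform of the process.
By scaling, assume $|\varphi|\le1/2$.
Put $f=1+\varphi$ and $F_s=P_{s,t}f$, so that $1/2\le F\le3/2$, and define
\[
\dd\widetilde{\mathbb P}=\frac{f(X_t)}{\E f(X_t)}\dd\mathbb P.
\]
By It\^o's formula, $F_s(X_s)/F_0(X_0)$ is the stochastic exponential of $\int(\nabla\log F)^\top\sigma\dd B$.
Girsanov's theorem shows that under $\widetilde{\mathbb P}$ the path has drift $v+2D\nabla\log F$, the same $D$, and initial law proportional to $F_0\mu$.
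These satisfy Assumption~\ref{a:regular} by (F1).
The noise $\epsilon$ keeps its law and remains independent of the path.

Calibration under $\widetilde{\mathbb P}$, multiplied by $\E f(X_t)$, now gives
\[
\E[f(X_t)W_h]\to\int(fv+2D\nabla f)\,p_t=\int f\,b_t\,p_t.
\]
Subtracting the same statement for $f=1$ proves the claim.

(b) Expanding Eq.~\eqref{e:forrow},
\[
\widehat D=\frac{\widehat{\cov}(X_{t+\delta t})-\widehat{\cov}(X_t)}{2\delta t}-\sym\widehat{\cov}(X_t,\hat v(X_t))-\frac{\delta t}2\widehat{\cov}(\hat v(X_t)).
\]
By (F1), the first term is $\frac12\partial_t\cov(X_t)+O(\delta t)+O_p(1/(\delta t\sqrt n))$.
Eq.~\eqref{e:fp} gives $\frac12\partial_t\cov(X_t)=\E D+\sym\cov(X_t,v)$.

By Eq.~\eqref{e:glaeser}, $\E[(1+|X_t|^2)|w(X_t)|^2]<\infty$, so the last term is $O_p(\delta t)$.
The Cauchy--Schwarz and Chebyshev inequalities give $\widehat{\cov}(X_t,\hat v)=\cov(X_t,w)+O_p(\eta+n^{-1/2})$.
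Finally, $w-v$ has mean zero and
\[
\cov(X_t,w-v)=-2\theta\int x\,\dv(Dp_t)^\top\dd x=2\theta\,\E D.
\]
Combining these expressions proves (b). \qed

\subsubsection{Proof of Theorem~\ref{t:two}}

(a) If $p_0\ne p_1$, Lemma~\ref{l:ratio} gives $\nabla\ell\ne0$ almost everywhere.
Every isotropic model producing the snapshots satisfies Eqs.~\eqref{e:b} and~\eqref{e:contrast}, and hence Eq.~\eqref{e:formula} almost everywhere.
By continuity, $a$ and $v$ are determined everywhere.

If $p_0=p_1$, Lemma~\ref{l:ratio} shows that $e^{\lambda t}p_0$ solves Eq.~\eqref{e:fp} for some $\lambda$. This solution has the same snapshots.
Apply Lemma~\ref{l:gauge} to it with $E=\chi I$ and $u=\nabla(\chi p_0)/p_0$, for any nonzero $\chi\ge0$ in $C_c^\infty$.
The new model is autonomous and isotropic, has diffusivity $a+\chi$, and again has the same snapshots.

(b) Only the case $p_0=p_1$ remains.
By Lemma~\ref{l:ratio} and conservation of mass, $\Lc^*p_0=0$ in every model with $g=0$ that produces the data.
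Substituting $vp_0=b_0p_0+2\nabla(ap_0)$ gives $\Delta(ap_0)=-\dv(b_0p_0)$.
For two such models, $(a-a')p_0$ is harmonic and integrable, so it is zero.
Eq.~\eqref{e:b} then determines $v$.

(c) By Lemma~\ref{l:ratio} and compactness, there are $q$ and $c>0$ such that at each $x\in\mathcal B$ some derivative of $\nabla\ell$ of order at most $q$ has size at least $c$.
For small $\varepsilon$, the set $\mathcal B\cap B(x,\varepsilon)$ contains a ball of radius $\varepsilon/2$.
Taylor's theorem and the equivalence of norms on polynomials of degree at most $q$ give, uniformly in $x\in\mathcal B$,
\[
\sup_{\mathcal B\cap B(x,\varepsilon)}|\nabla\ell|\ge c'\varepsilon^q-C\varepsilon^{q+1}\ge c''\varepsilon^q\qquad(\varepsilon\le\varepsilon_0).
\]
By Eq.~\eqref{e:contrast}, $2|\tilde a-a||\nabla\ell|\le\eta$ on $\mathcal B$.
Since $\tilde a-a$ is Lipschitz, $|\tilde a(x)-a(x)|\le C\varepsilon+C\eta\varepsilon^{-q}$.
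Choosing $\varepsilon=\varepsilon_0\eta^{1/(q+1)}$ gives the result with $\kappa=1/(q+1)$. \qed

\subsubsection{Proof of Theorem~\ref{t:matrix}}

Spanning conditions on gradients of ratios of solutions are familiar from inverse problems with internal data~\cite{BU}.

(a) Where the gradients span, the equations $b_i-b_0=-2D\nabla\ell_i$ determine $D$.
If this happens on a dense set, continuity determines $D$ everywhere, and Eq.~\eqref{e:b} determines $v$.

Otherwise the gradients have rank below $d$ on some open set.
Near a point of that set where the rank is largest, it is constant, so there is a smooth unit vector field $\tau$ orthogonal to all the gradients.
Let $E=\chi\tau\tau^\top$, where $\chi\ge0$ is a nonzero smooth bump supported there. Then
\[
u=\frac{\dv(Ep_i)}{p_i}=\dv E+E\nabla\log p_i
\]
does not depend on $i$.
Lemma~\ref{l:gauge} on $[t_0/2,t_m]$ gives a model with diffusion matrix $D+E$ and the same snapshots.

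(b) Fix $x$. The gradients span at $x$ exactly when
\[
\Delta=\det\big[(\rho_{t_i},\nabla\rho_{t_i})(x)\big]_{i=0}^d=\Big(\prod_i\rho_{t_i}(x)\Big)\det[\nabla\ell_1(x),\dots,\nabla\ell_d(x)]
\]
is nonzero.
Let $J_t(y)=(P,\nabla_xP)(y,0;x,t)\in\R^{d+1}$, and let $M(y)$ be the matrix with columns $J_{t_0}(y),\dots,J_{t_d}(y)$.
Then $\Delta=\det(M_\mu+\sum_jc_jM(y_j))$ for a fixed matrix $M_\mu$.
The coefficient of $c_0\cdots c_d$ in this polynomial is $Q(M(y_0),\dots,M(y_d))$, where $Q$ is multilinear and $Q(I,\dots,I)=(d+1)!$.

By Lemma~\ref{l:independence}, $M(y)$ lies outside any given proper subspace of matrices for almost every $y$.
Substituting $M(y_j)$ into a nonzero multilinear form therefore leaves a nonzero form in the remaining arguments, for almost every $y_j$.
After $d+1$ substitutions we see that $\Delta$ is a nonzero polynomial in $c$ for almost every $(y_0,\dots,y_d)$.
Hence $\Delta\ne0$ for almost every $(y,c)$.
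By Fubini's theorem, for almost every $(y,c)$ the gradients span at almost every $x$, and (a) applies.

(c) The subpopulations share $v(\cdot,t)$ and $D(\cdot,t)$, so Eq.~\eqref{e:contrast} holds between any two of them.
The coefficient of $c_0\cdots c_d$ in the corresponding determinant is $\det[J_t(y_0),\dots,J_t(y_d)]$.
The argument in (b), with $Q=\det$, again gives spanning almost everywhere. \qed

\subsubsection{Proof of Theorem~\ref{t:plane}}

In terms of the backward drift, Eq.~\eqref{e:fp} reads
\[
\partial_tp_t=-\dv(b_tp_t)-\dv\dv(Dp_t).
\]
Suppose two models give the same data, and let $E$ be the difference of their diffusion matrices.
Then $\dv\dv(Ep_t)=0$ throughout the interval.

Choose two times with $p_0\ne p_1$, and put $M=Ep_0$, so that $Ep_1=e^\ell M$.
Eq.~\eqref{e:contrast} gives $M\nabla\ell=0$, and hence $\dv(e^\ell M)=e^\ell\dv M$.
Taking one more divergence, we obtain
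\begin{equation}
M\nabla\ell=0,\qquad \nabla\ell\cdot\dv M=0,\qquad \dv\dv M=0. \label{e:planar}
\end{equation}

On $\{\nabla\ell\ne0\}$ let $\tau=(\nabla\ell)^\perp$, which has zero divergence.
The first two equations say that $M=m\tau\tau^\top$ and $\dv M=q\tau$ for smooth scalar functions $m$ and $q$.
The third says $\tau\cdot\nabla q=0$.
Since $\dv M=(\tau\cdot\nabla)(m\tau)$, it follows that $(\tau\cdot\nabla)(m\tau-qx)=0$.
Thus on each component $\Gamma$ of a regular level set of $\ell$, there are constants $q\in\R$ and $c\in\R^2$ with
\[
m\tau=qx+c\quad\text{on }\Gamma.
\]

By Sard's theorem almost every level is regular.
Since $\tr M=m|\tau|^2$ and $|\tau|=|\nabla\ell|$, the coarea formula gives
\[
\int_\R\int_{\{\ell=z\}}|m\tau|\dd s\dd z\le\int|\tr M|\dd x<\infty.
\]
Fix a regular level for which the inner integral is finite, and consider a component $\Gamma$.
\begin{itemize}
\item If $\Gamma$ is unbounded, it has infinite length outside every disc. Integrability of $|qx+c|$ then forces $q=0$ and $c=0$.
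\item If $\Gamma$ is bounded, it is a simple closed curve to which $qx+c$ is tangent. The divergence theorem gives $q=0$. The normal to $\Gamma$ takes every direction, so $c=0$ as well.
\end{itemize}
So $M$ vanishes on almost every level set, and the coarea formula gives $\int\|M\|\,|\nabla\ell|\dd x=0$.
By Lemma~\ref{l:ratio}, $M=0$.
The diffusion matrices agree, and by Eq.~\eqref{e:b} so do the drifts.

Conversely, suppose $p_t=p$ on the interval. For a small nonzero $\psi\in C_c^\infty(\R^2)$, set
\[
E=\frac1p\begin{pmatrix}\partial_2^2\psi&-\partial_1\partial_2\psi\\-\partial_1\partial_2\psi&\partial_1^2\psi\end{pmatrix}.
\]
Then $\dv(Ep)=0$, so the model $(v,D+E)$ started from $p$ has the same snapshots. \qed

Adjoining independent nonstationary coordinates to this last example shows that the theorem does not extend to $d\ge3$.

\subsubsection{Proof of Theorem~\ref{t:rate}}

Norms in this proof are those of $L^2(\R^d)$ in the variable $z$, unless a subscript says otherwise.
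Put $w_i=(1-\theta)v+\theta b_i$ and
\[
A=\gamma*\big(p_0p_1(w_1-w_0)\big),\qquad G_k=-2\gamma*\big(p_0p_1D_k\nabla\ell\big).
\]
Eq.~\eqref{e:contrast} gives $A=\theta\sum_k\vartheta_kG_k$.
Convolution with $\gamma$ is injective, so the $G_k$ are linearly independent.
We will show that
\begin{equation}
\|\widehat A-A\|=O_p(\eta+S/\sqrt n),\qquad\|\widehat G_k-G_k\|=O_p(1/\sqrt n). \label{e:ustat}
\end{equation}
The Gram matrix of the $\widehat G_k$ then converges in probability to an invertible matrix.
The normal equations give $|\tilde\vartheta-\theta\vartheta|=O_p(1)\,\|\widehat A-\theta\sum_k\vartheta_k\widehat G_k\|$, which proves the theorem.

\emph{Bias.}
The densities are bounded and $\|K_r\|_1=\|K\|_1$.
Replacing the two regression functions by $w_0$ and $w_1$ therefore changes $\E\widehat A$ by at most $C\eta$.
In the variables $m=(x+y)/2$ and $u=y-x$, the result is $\int K_r(u)R(u)\dd u$, where
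\[
R(u)=\int\gamma(\cdot-m)\Big[p_0(m-\tfrac u2)\,(w_1p_1)(m+\tfrac u2)-(w_0p_0)(m-\tfrac u2)\,p_1(m+\tfrac u2)\Big]\dd m.
\]
Similarly, integrating by parts in $u$ gives $\E\widehat G_k=\int K_r(u)R_k(u)\dd u$, where
\[
R_k(u)=-4\int\gamma(\cdot-m)\,D_k(m)\,\nabla_u\big[p_0(m-\tfrac u2)\,p_1(m+\tfrac u2)\big]\dd m.
\]
The functions $p_i$ and $w_ip_i$ are Schwartz, so $R$ and $R_k$ have bounded derivatives of all orders.
Also $R(0)=A$ and $R_k(0)=G_k$.
The kernel $K$ has integral one and all its higher moments vanish.
By Taylor's theorem the remaining biases are $O(r^q)$ for every $q$, and in particular $O(n^{-1/2})$.

\emph{Variance.}
Let $\widehat\Phi$ be the average of a Hilbert-valued kernel $\Phi(\xi,\zeta)$ over all pairs from two independent samples of size $n$.
Hoeffding's decomposition gives
\[
\E\|\widehat\Phi-\E\Phi\|^2\le\frac{\E\|\E[\Phi\mid\xi]\|^2+\E\|\E[\Phi\mid\zeta]\|^2}{n}+\frac{\E\|\Phi\|^2}{n^2}.
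\]

For $\widehat G_k$, we have $\E\|\Phi\|^2\le C\|\nabla K_r\|_2^2\le Cr^{-d-2}=Cn$.
In either conditional mean, integration by parts moves the derivative from $K_r$ onto $\gamma$, $D_k$ and the density.
Both conditional means are therefore bounded in norm by $C\|K\|_1$, and the variance is $O(1/n)$.

For $\widehat A$, by symmetry it suffices to treat $\Phi=\gamma(\cdot-m)K_r(Y-X)W$.
Integrating first over $X$ gives $\E\|\Phi\|^2\le CS^2r^{-d}\le CS^2n$ and $\|\E[\Phi\mid Y,W]\|\le C|W|$.
By the Cauchy--Schwarz inequality,
\[
\|\E[\Phi\mid X=x]\|^2\le C\,\E|K_r(Y-x)|\;\E\big[|K_r(Y-x)||W|^2\big]\le C\,\E\big[|K_r(Y-x)||W|^2\big].
\]
The integral of the right side against $p_0$ is at most $CS^2$.
So the variance is $O(S^2/n)$, which completes Eq.~\eqref{e:ustat}. \qed

\subsection{Lemmas}\label{s:lemmas}

\subsubsection{Error from a finite window}

The first lemma is a quantitative form of Nelson's formula, with growth included.

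\begin{lemma}[Backward increments]\label{l:increment}
Let $b_t^h(x)$ be the mean of $(X_t-X_{t-h})/h$ for a sampled cell with $X_t=x$.
Then $\|b_t^h-b_t\|_{L^1(p_t)}\le Ch$ for $h\le t/2$.
If $g=0$, then also $b_t^h\to b_t$ in $L^2(p_t)$.
\end{lemma}

\begin{proof}
Normalize $\mu$ to have mass one.
Let $f\in C_c^\infty$ with $|f|\le1$, and put $F_s=P_{s,t}f$.
By the Markov property,
\[
I(s):=\E[Z_tf(X_t)X_s]=\int xF_s\rho_s\dd x.
\]
Since $\Lc(xF)-x\Lc F=vF+2D\nabla F$, the forward and backward equations give
\[
I'(s)=\int(vF_s+2D\nabla F_s)\rho_s=\int F_s\,b_s\rho_s,\qquad I''(s)=\int F_s\,(\partial_s-\Lc^*-g)(b_s\rho_s).
\]
The function $b_s\rho_s$ is Schwartz and smooth in $s$, and $|F_s|\le e^{t\|g\|_\infty}$.
So $|I''|\le C$ on $[t/2,t]$, with $C$ independent of $f$. Taylor's theorem gives
\[
\Big|\int f\,(b_t^h-b_t)\rho_t\Big|=\Big|\frac{I(t)-I(t-h)}h-I'(t)\Big|\le Ch.
\]
Taking the supremum over $f$ proves the first claim.

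If $g=0$, the formula for $I'$ says that $b_t^h(X_t)=h^{-1}\int_{t-h}^t\E[b_s(X_s)\mid X_t]\dd s$.
As $s\uparrow t$, $b_s(X_s)\to b_t(X_t)$ almost surely.
The second moments converge by Eq.~\eqref{e:glaeser} and dominated convergence, so the convergence also holds in $L^2$.
Conditional expectation is a contraction in $L^2$, which proves the second claim.
\end{proof}

\subsubsection{The ratio of two snapshots}

\begin{lemma}[Dichotomy]\label{l:ratio}
Let the model be autonomous and $0<t_0<t_1$.
If $p_0\ne p_1$, then $\nabla\ell$ has no zero of infinite order, and so is nonzero almost everywhere.
If $p_0=p_1$, then $\rho_t=e^{\lambda(t-t_0)}\rho_{t_0}$ for some $\lambda\in\R$ and all $t\ge t_0$.
\end{lemma}

\begin{proof}
Write $\delta t=t_1-t_0$.
Suppose $\nabla\ell$ vanishes to infinite order at $x_0$, and put $c=\rho_{t_1}(x_0)/\rho_{t_0}(x_0)$.
By autonomy, $u_t=\rho_{t+\delta t}-c\rho_t$ solves Eq.~\eqref{e:fp} for $t>0$.
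At time $t_0$ it equals $c\rho_{t_0}(e^{\ell-\ell(x_0)}-1)$, which vanishes to infinite order at $x_0$.
By (F2), $u_{t_0}\equiv0$, so $p_0=p_1$. This proves the first claim.

For the second we use the argument behind the zero--two law for Markov operators.
Write $\rho_{t_1}=e^{\lambda\delta t}\rho_{t_0}$ and $T_s=e^{-\lambda s}P_{0,s}^*$.
Then $s\mapsto T_s\rho_{t_0}$ has period $\delta t$.
Its Fourier coefficients
\[
\phi_\omega=\frac1{\delta t}\int_0^{\delta t}e^{-i\omega s}\,T_s\rho_{t_0}\dd s,\qquad\omega\in\frac{2\pi}{\delta t}\mathbb Z,
\]
satisfy $T_s\phi_\omega=e^{i\omega s}\phi_\omega$ and $|\phi_\omega|\le\phi_0$.

Fix $\omega\ne0$ and let $s=\pi/|\omega|$.
By (F4), the operator $R=T_{1+s}-cT_1$ has a nonnegative kernel for some $c>0$.
We have $R\phi_0=(1-c)\phi_0$ and $|R\phi_\omega|=(1+c)|\phi_\omega|$.
With $M=\sup|\phi_\omega|/\phi_0\le1$, positivity of $R$ gives $(1+c)M\le(1-c)M$, so $M=0$.
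Hence $T_s\rho_{t_0}$ is constant in $s$.
\end{proof}

\subsubsection{Independence of density gradients}

\begin{lemma}[Independence]\label{l:independence}
Fix $x$ and $0<t_0<\dots<t_m$.
Every nontrivial linear combination of the functions $y\mapsto\partial_x^\alpha P(y,0;x,t_i)$, with $|\alpha|\le1$ and $0\le i\le m$, is nonzero almost everywhere.
\end{lemma}

\begin{proof}
Write the combination as $u(\cdot,0)$, where
\[
u(y,s)=\sum_i\xi_i\big(P(y,s;\cdot,t_i)\big),\qquad \xi_i(f)=\alpha_if(x)+\beta_i\cdot\nabla f(x).
\]
After discarding zero terms we may assume $\xi_0\ne0$.
For $s<t_0$, the function $u$ is Schwartz in $y$ and solves the backward equation, which is parabolic in reversed time.

Suppose $u(\cdot,0)$ vanishes on a set of positive measure.
By (F2) it vanishes identically.
Since $u(\cdot,0)=P_{0,s}u(\cdot,s)$, (F3) gives $u(\cdot,s)=0$ for $0<s<t_0$.
Integrate against $\varphi\in C_c^\infty$ and let $s\uparrow t_0$. By (F1),
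\[
\xi_0(\varphi)=-\int\varphi(y)\sum_{i\ge1}\xi_i\big(P(y,t_0;\cdot,t_i)\big)\dd y.
\]
The left side is a nonzero distribution supported at one point, while the right side is integration against a continuous function. This is impossible.
\end{proof}

\subsubsection{Models with the same snapshots}

\begin{lemma}[Compensation by growth]\label{l:gauge}
Let $\rho$ be a smooth positive solution of Eq.~\eqref{e:fp} on a compact time interval, Schwartz in $x$.
Let $E(x)\succeq0$ and $u(x)\in\R^d$ be smooth and compactly supported. Then $\rho$ also solves Eq.~\eqref{e:fp} with
\[
D'=D+E,\qquad v'=v+2u,\qquad g'=g+\frac{2\dv(u\rho)-\dv\dv(E\rho)}{\rho}.
\]
These coefficients satisfy Assumption~\ref{a:regular}.
The two models have the same backward drift at every time for which $u=\dv(E\rho_t)/\rho_t$.
\end{lemma}

\begin{proof}
The changes in $D$ and $v$ add $\dv\dv(E\rho)-2\dv(u\rho)$ to the right side of Eq.~\eqref{e:fp}, and the change in $g$ cancels this term.
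All three changes are smooth and compactly supported in $x$.
By Eq.~\eqref{e:b}, the backward drift changes by $2u-2\dv(E\rho_t)/\rho_t$.
\end{proof}

\end{document}
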